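# A Multiple-Choice Secretary Algorithm with Asymptotic Loss at Most $1/\sqrt{3\pi k}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple-choice secretary problem, $n$ unknown non-negative numbers arrive in random order, and an online algorithm that knows $n$ selects at most $k$ of them so as to maximize their sum. Kleinberg gave an algorithm with competitive ratio $1-5/\sqrt{k}$. We give one with competitive ratio at least $1-1/\sqrt{3\pi k}-O(k^{-3/5})$, which lowers the leading constant from $5$ to less than $0.326$. For large $k$ this exceeds the worst-case ratio of every comparison-based algorithm. It also exceeds the ratio $1-(1+o(1))/\sqrt{2\pi k}$ that static thresholds guarantee when the values are drawn independently from known distributions. The algorithm can be implemented with posted prices.

## 1 Introduction

An adversary and a selector play the following game. The adversary fixes a collection $S$ of $n$ non-negative numbers and announces only $n$. The numbers are shuffled and shown one at a time, and the selector must keep or drop each one on the spot, keeping at most $k$. Let $v$ be the sum of the $k$ largest numbers. A strategy has *competitive ratio* $c$ if its expected sum is at least $cv$ for every $S$. Kleinberg [12] achieved the ratio $1-5/\sqrt{k}$ and announced that a loss of order $1/\sqrt{k}$ is unavoidable; a lower bound of this order is proved in [15, Theorem A.3]. How small can the coefficient of $1/\sqrt{k}$ be? We show that, as $k\to\infty$, it can be taken to be
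$$1/\sqrt{3\pi}=0.3257\ldots$$
The result is an improvement only for large $k$, and we do not claim that this coefficient is optimal.

Two lines of earlier work provide the natural points of comparison. The first concerns algorithms that, like Kleinberg's, only compare elements with one another. Buchbinder, Jain and Singh [5] described the best such algorithm by a linear program. Chan, Chen and Jiang [6] found its threshold structure, and also showed that numerical values help when $k=2$. Albers and Ladewig [3] analyzed simpler rules for small $k$. A short calculation in Section 3 shows that no comparison-based algorithm has a coefficient below $0.626$, so our algorithm improves on all of them for large $k$.

The second line concerns values drawn independently from distributions known to the algorithm. Here the recurring guarantee is
$$\gamma_k=1-e^{-k}k^k/k!=1-(1+o(1))/\sqrt{2\pi k},$$
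whose coefficient is $0.3989\ldots$. Yan [17] obtained it for identical distributions, where it is optimal against the linear programming relaxation. Arnosti and Ma [4] proved that it is the exact guarantee of static thresholds for non-identical distributions in random order. To our knowledge, no algorithm in the literature exceeds $\gamma_k$ for large $k$ without information about the values.

Our algorithm sets a price by differencing a Gaussian potential. The potential goes back to Cover's work on sequential prediction [7]. Devanur, Sivan and Azar [8] reached the coefficient $1/\sqrt{2\pi}$ for stochastic budgeted allocation, by comparing each greedy step with the step of an idealized policy, and we use the same kind of comparison. Prices that respond to the number of past selections have been used for random-order problems in [1, 2, 10].

The new ingredient is the statistic that drives the price. Informally, the usual statistic is the number of selections made ahead of schedule, and it accumulates quadratic variation $k$. We add a correction that records whether the large elements seen so far came early or late. This cuts the quadratic variation to $k/3$. At the end the correction, which itself has variance $k/3$, must be subtracted again. We show that it is positively dependent on the corrected statistic, so subtracting it costs essentially no more than adding independent noise. The effective variance is therefore $2k/3$, and the coefficient is $\sqrt{2/3}/\sqrt{2\pi}$.

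The problem was motivated in [12] by online auctions, following [11]. Section 4 turns our algorithm into a truthful posted-price mechanism for bidders who cannot manipulate their arrival times.

## 2 Algorithm

Equal elements are ordered by independent random tags, and ranks refer to the resulting total order. Comparisons with a price are numerical. We write $\operatorname{val}(Q)$ for the sum of a collection $Q$, $B(n,p)$ for the binomial distribution, and $\Phi$ for the standard normal distribution function. All implied constants are absolute. Besides Chernoff bounds, we use two published results.

**Fact A** (Kleinberg [12, Theorem 2.1]). *Given a quota $q\ge1$ and a randomly ordered batch of non-negative numbers of known size, there is an online algorithm that selects at most $q$ of them, with expected sum at least $1-5/\sqrt q$ times the sum of the $q$ largest.*

We call this the *base algorithm*. If the batch has at most $q$ elements, it takes them all.

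**Fact B** (Komlós, Major and Tusnády [13]; Dvoretzky, Kiefer and Wolfowitz [9], with the constant of [16]). *Take $h\ge2$ independent uniform points in $[0,1]$, and let $e_t$ be the number of them in $[0,t]$, minus $ht$. There is a coupling with a standard Brownian bridge $\beta$ such that $\mathbf E\sup_t|e_t-\sqrt h\,\beta_t|=O(\log h)$. Moreover, $\Pr(\sup_t|e_t|>z)\le 2\exp(-2z^2/h)$ for all $z>0$.*

If $n\le k$, we select everything. If $k$ is below a sufficiently large absolute constant, we run the base algorithm. Otherwise put
$$\varepsilon=k^{-1/5},\qquad \tau=1-\varepsilon,\qquad \ell=\lfloor\varepsilon k\rfloor,\qquad K=k-\ell,\qquad r=\lceil(1-2\varepsilon)\varepsilon k\rceil .$$
With $N$ a standard normal variable, define for $t\in[0,1]$ and real $x$
$$\Psi(t,x)=\mathbf E\,(x+s(t)N)^+,\qquad s(t)^2=\frac k3\bigl(1+(1-t)^3\bigr).$$
The algorithm has three stages.

**Stage 1.** Draw $m$ from $B(n,\varepsilon)$. Let $Y$ be the first $m$ elements and $Z$ the rest. Run the base algorithm on $Y$ with quota $\ell$. If $m<r$, stop. Otherwise let $\alpha$ be the $r$-th largest element of $Y$, and put $M=(1+\varepsilon)\alpha$. An element of $Z$ is *high* if it ranks above $\alpha$, and *low* otherwise. Draw $n-m$ independent uniform points of $[0,1]$, sort them, and assign them in order to the elements $y\in Z$ as their arrival times $t_y$.

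**Stage 2.** This stage handles the elements with $t_y\le\tau$. Let $A_t$ be the number of elements of $Z$ selected up to time $t$, and let
$$X_t=A_t-Kt+\sum_{y\text{ high},\ t_y\le t}(t-2t_y).$$
Select every high element. Select a low element $y$ arriving at time $t$ if and only if
$$y>M\bigl(\Psi(t,X_{t-}+1)-\Psi(t,X_{t-})\bigr). \tag{1}$$
If $A_t$ reaches $K$, stop.

**Stage 3.** Run the base algorithm on the remaining elements with quota $K-A_\tau$.

The algorithm makes at most $\ell+K=k$ selections.

**THEOREM 2.1.** *There is an absolute constant $C$ with the following property. Let $n\ge k\ge1$, let $S$ be any collection of $n$ non-negative numbers presented in uniformly random order, and let $v$ be the sum of its $k$ largest elements. Then the expected sum selected by the algorithm is at least*
$$\Bigl(1-\frac1{\sqrt{3\pi k}}-\frac{C}{k^{3/5}}\Bigr)v .$$

By enlarging $C$, we may assume that $k$ is large, and we may also assume $n>k$. We first analyze Stage 1, then prove three lemmas about the later stages, and finally add up the estimates.

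**The first stage.** Let $T$ consist of the $k$ largest elements, and put $d=\bigl||T\cap Y|-\ell\bigr|$. Each element belongs to $Y$ independently with probability $\varepsilon$, so
$$\mathbf E\,d\le\sqrt{\varepsilon k}+1=O(k^{2/5}). \tag{2}$$
Given $|T\cap Y|=i$, the set $T\cap Y$ is a uniform $i$-subset of $T$. Its best $\min(i,\ell)$ elements therefore have expected sum at least $\min(i,\ell)v/k\ge(\ell-d)v/k$. By Fact A, the expected gain of Stage 1 is at least
$$(1-5/\sqrt\ell)\,(\ell-\mathbf E\,d)\,v/k\ \ge\ \varepsilon v-O(k^{-3/5})v. \tag{3}$$

Call $Y$ *good* if $m\ge r$ and the rank $\rho$ of $\alpha$ in $S$ satisfies $(1-3\varepsilon)k\le\rho\le(1-\varepsilon)k$. This holds if $Y$ contains at least $r$ of the top $\lfloor(1-\varepsilon)k\rfloor$ elements and fewer than $r$ of the top $\lfloor(1-3\varepsilon)k\rfloor$. For either condition to fail, a binomial variable of mean at most $\varepsilon k$ must deviate from its mean by at least $\varepsilon^2k-2$. Hence
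$$\Pr(Y\text{ is not good})\le\exp(-\Omega(\varepsilon^3k))=\exp(-\Omega(k^{2/5})). \tag{4}$$

**Notation for the later stages.** Until the last step of the proof, we condition on a good $Y$. The times $t_y$, $y\in Z$, are then independent and uniform.

Let $H$ be the set of high elements, so that $H\subseteq T$. Let $J=(T\cap Z)\setminus H$, and write $h=|H|=\rho-r$ and $j=|J|\le k-\rho$. Since $\alpha\le v/\rho$, for large $k$ we have
$$\frac{3k}4\le h\le k,\qquad j\le3\varepsilon k,\qquad K-h\ge\frac{\varepsilon k}2,\qquad |h+j-K|=d,\qquad M\le(1+5\varepsilon)\frac vk. \tag{5}$$

We analyze Stage 2 *without* the rule that stops it at $K$ selections; Lemma 2.4 restores that rule. From now on $A_t$ and $X_t$ refer to this unstopped run. Let $W$ be the sum it selects in $[0,\tau]$, and let $U_t$ be the number of low elements it selects up to time $t$. Let $h_t$ and $j_t$ count the elements of $H$ and $J$ that arrive after time $t$. Define
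$$G_t=\sum_{y\in H,\ t_y\le t}(1-2t_y)\;-\;t\,h_t .$$
Since $A_t=h-h_t+U_t$, we have
$$X_t=G_t+U_t-(K-h)t. \tag{6}$$

Because $\mathbf E(1-2t_y\mid t_y>t)=-t$, the variable $G_t$ is the conditional expectation of $\sum_{y\in H}(1-2t_y)$ given the arrivals up to time $t$. Thus $G$ is a martingale with mean zero and $\operatorname{Var}G_1=h/3$. In terms of the empirical process $e_t=h-h_t-ht$ of the high elements,
$$G_t=(1-t)e_t+2\int_0^te_z\,dz. \tag{7}$$

Finally, $\Psi_x=\Phi(x/s(t))$ and $k/3\le s(t)^2\le 2k/3$. Direct differentiation gives
$$0\le\Psi_x\le1,\qquad 0\le\Psi_{xx}=O(k^{-1/2}),\qquad |\Psi_{xxx}|=O(k^{-1}),\qquad \Psi_t=-\tfrac12k(1-t)^2\Psi_{xx}. \tag{8}$$
Also $\Psi(0,0)=s(0)/\sqrt{2\pi}=\sqrt{k/(3\pi)}$.

**LEMMA 2.2.** *Conditional on a good $Y$,*
$$\mathbf E\bigl[W-M\Psi(\tau,X_\tau)\bigr]\ \ge\ \tau\operatorname{val}(T\cap Z)-M\Bigl(\sqrt{k/(3\pi)}+d+O(k^{2/5})\Bigr).$$

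*Proof.* We follow the sum selected so far minus $M\Psi(t,X_t)$. This quantity starts at $-M\Psi(0,0)$. With all derivatives evaluated at $(t,X_{t-})$, it changes in three ways.

- Between arrivals, $X$ has slope $h-h_t-K$. So the quantity changes at rate $-M\bigl(\Psi_t+(h-h_t-K)\Psi_x\bigr)$.
- When a high element $y$ arrives, $X$ jumps by $1-t$. By (8), the change is at least
$$y-M\bigl((1-t)\Psi_x+\tfrac12(1-t)^2\Psi_{xx}+O(1/k)\bigr).$$
- When a low element $y$ arrives, the change is $(y-p)^+$, where $p$ is the right side of (1). For $y\notin J$ we bound this below by $0$. For $y\in J$ we bound it below by $y-p\ge y-M\bigl(\Psi_x+O(k^{-1/2})\bigr)$.

The terms $y$ in these bounds have expected total $\tau\operatorname{val}(T\cap Z)$. The error terms total $M\cdot O(h/k+j/\sqrt k)=M\cdot O(k^{3/10})$.

Given the past, elements of $H$ and $J$ arrive at rates $h_t/(1-t)$ and $j_t/(1-t)$. Using the formula for $\Psi_t$ in (8), the remaining terms therefore have expected total
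$$-M\int_0^\tau\mathbf E\left[\Psi_x\Bigl(h-K+\frac{j_t}{1-t}\Bigr)+\frac{(1-t)^2}2\,\Psi_{xx}\Bigl(\frac{h_t}{1-t}-k\Bigr)\right]dt. \tag{9}$$
The variables $j_t$ and $h_t$ have distributions $B(j,1-t)$ and $B(h,1-t)$, so
$$\mathbf E\Bigl|\frac{j_t}{1-t}-j\Bigr|\le\sqrt{\frac j{1-t}},\qquad \mathbf E\Bigl|\frac{h_t}{1-t}-h\Bigr|\le\sqrt{\frac h{1-t}}.$$
By (5) and (8), the first summand in (9) has expectation at most $d+\sqrt{j/(1-t)}$. Since $h\le k$, the second has expectation at most $O(1)$. The integral is thus at most $d+2\sqrt j+O(1)=d+O(k^{2/5})$. ∎

Up to a small error, the number of selections by which Stage 2 overspends is $X_\tau-G_\tau$. The next lemma shows that the potential left at time $\tau$ pays for it.

**LEMMA 2.3.** *Conditional on a good $Y$,*
$$\mathbf E\,(X_\tau-G_\tau)^+\le\mathbf E\,\Psi(\tau,X_\tau)+O(\log k).$$

*Proof.* Condition also on the arrival times of the low elements, which are independent of $G$. For a bounded function $f$ on $[0,\tau]$, apply rule (1) to the low elements with $f$ in place of $G$ in (6). Let $u(f)$ be the number selected by time $\tau$, and let
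$$x(f)=f(\tau)+u(f)-(K-h)\tau$$
be the final state. Almost surely $u(G)=U_\tau$ and $x(G)=X_\tau$.

We claim that, for every $c\ge0$,
$$g-f\le c\ \text{ on }[0,\tau]\quad\Longrightarrow\quad u(f)\le u(g)+c+1. \tag{10}$$
Suppose that, just before some arrival, the $f$-run has made at least $c$ more selections than the $g$-run. Then its state is at least as large. As $\Psi$ is convex in $x$, its price is at least as large too, so it selects the element only if the $g$-run does. The lead of the $f$-run can therefore grow only while it is below $c$, and it grows in steps of one. This proves (10).

Write $\|\cdot\|$ for the supremum norm on $[0,\tau]$. By (10),
$$|u(f)-u(g)|\le\|f-g\|+1,\qquad |x(f)-x(g)|\le2\|f-g\|+1. \tag{11}$$
Using the coupling of Fact B, define $\widetilde G$ by (7) with $\sqrt h\,\beta$ in place of $e$. Then $\mathbf E\|G-\widetilde G\|=O(\log k)$. Since $e$ and $\sqrt h\,\beta$ have the same covariance, $\widetilde G$ is a centered Gaussian process with the same covariance as $G$. Put $\xi=\widetilde G_\tau$. Both $z\mapsto z^+$ and $\Psi(\tau,\cdot)$ are 1-Lipschitz, so by (11) it suffices to prove
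$$\mathbf E\,(x(\widetilde G)-\xi)^+\le\mathbf E\,\Psi(\tau,x(\widetilde G))+1. \tag{12}$$

Let $w(t)=\operatorname{Cov}(\widetilde G_t,\xi)/\operatorname{Var}\xi$ for $t\le\tau$. As $G$ is a martingale, $w(t)=\operatorname{Var}G_t/\operatorname{Var}G_\tau$, so $0\le w(t)\le w(\tau)=1$. The process $R=\widetilde G-\xi w$ is jointly Gaussian with $\xi$ and uncorrelated with it, hence independent of it.

Condition on $R$, and put $F(z)=x(R+zw)$, so that $x(\widetilde G)=F(\xi)$. For $z\le z'$, apply (10) with $f=R+zw$, $g=R+z'w$ and $c=z'-z$. This gives $F(z)\le F(z')+1$. Hence the non-decreasing function $\overline F(z)=\sup_{z_0\le z}F(z_0)$ satisfies $F\le\overline F\le F+1$.

We finish with a standard rearrangement argument (cf. [14]). For $z\le z'$, the numbers $\overline F(z)-z$ and $\overline F(z')-z'$ both lie between $\overline F(z)-z'$ and $\overline F(z')-z$, and the two pairs have equal sums. By convexity,
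$$(\overline F(z)-z)^++(\overline F(z')-z')^+\le(\overline F(z)-z')^++(\overline F(z')-z)^+ .$$
This inequality is symmetric in $z$ and $z'$. Apply it to $\xi$ and an independent copy $\xi'$, and take expectations:
$$\mathbf E(F(\xi)-\xi)^+\le\mathbf E(\overline F(\xi)-\xi)^+\le\mathbf E(\overline F(\xi)-\xi')^+ .$$
The variable $\xi'$ is centered Gaussian with variance at most $h/3\le s(\tau)^2$. So the last expression is at most
$$\mathbf E\,\Psi(\tau,\overline F(\xi))\le\mathbf E\,\Psi(\tau,F(\xi))+1 .$$
Averaging over $R$ gives (12). ∎

Let $L$ be the sum of the elements of $T\cap Z$ that arrive after time $\tau$. Selecting all of them would exceed the quota $K$ by
$$D=A_\tau+h_\tau+j_\tau-K=U_\tau+j_\tau-(K-h).$$

**LEMMA 2.4.** *Conditional on a good $Y$, the expected sum selected by the actual algorithm in Stages 2 and 3 is at least $\mathbf E[W+L-\alpha D^+]-O(k^{-3/5})v$.*

*Proof.* Let $\mathcal E$ be the event that $\|G\|\le k^{0.55}$ and $h_\tau\ge\varepsilon k/2$. By (7), $\|G\|\le2\|e\|$. Fact B and a Chernoff bound therefore show that $\mathcal E$ fails with probability at most $\exp(-\Omega(k^{1/10}))$.

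Suppose that $\mathcal E$ holds. If $X_{t-}\ge\sqrt{k\ln k}$, the right side of (1) is at least
$$M\,\Phi\bigl(X_{t-}/s(t)\bigr)\ge(1+\varepsilon)(1-k^{-3/4})\alpha\ge\alpha,$$
so no low element is selected. Applying (6) just before the last low selection, if there is one, we obtain
$$U_\tau\le(K-h)\tau+\sqrt{k\ln k}+k^{0.55}+1\le K-h .$$
The second inequality uses $\varepsilon(K-h)\ge k^{3/5}/2$, which follows from (5).

Hence $D\le j_\tau$, and the remaining quota is
$$q=K-A_\tau=h_\tau+j_\tau-D\ge h_\tau\ge\varepsilon k/2 .$$
In particular, the actual and unstopped runs of Stage 2 coincide.

Take the elements of $T\cap Z$ arriving after $\tau$ and delete $D^+$ of those in $J$. At most $q$ elements remain, and their sum is at least $L-\alpha D^+$. The event $\mathcal E$ is determined by the arrivals up to time $\tau$, and given those arrivals the final batch is in uniformly random order. Put $\eta=5\sqrt{2/(\varepsilon k)}\le1$. By Fact A, the conditional expected gain of Stage 3 is at least
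$$(1-\eta)(L-\alpha D^+)\ge L-\alpha D^+-\eta L .$$
Here $\eta\,\mathbf EL\le\eta\varepsilon v=O(k^{-3/5})v$.

It remains to account for the failure of $\mathcal E$. The sum $W+L$ involves $K+D$ distinct elements, of which $U_\tau+j_\tau\ge D^+$ are low. Deleting $D^+$ low ones leaves at most $K$ elements, so $W+L-\alpha D^+\le v$ always. The algorithm's gain is non-negative, so the failure of $\mathcal E$ costs at most $v\exp(-\Omega(k^{1/10}))$. ∎

*Proof of Theorem 2.1.* By (6),
$$D=(X_\tau-G_\tau)+(j_\tau-\varepsilon j)+\varepsilon(h+j-K).$$
Since $\mathbf E|j_\tau-\varepsilon j|\le\sqrt j$, Lemma 2.3 and (5) give
$$\mathbf ED^+\le\mathbf E\,\Psi(\tau,X_\tau)+d+O(k^{2/5}).$$
We also have $\alpha\le M$ and $\mathbf EL=\varepsilon\operatorname{val}(T\cap Z)$. By Lemmas 2.2 and 2.4, conditional on any good $Y$, the expected gain of Stages 2 and 3 is at least
$$\operatorname{val}(T\cap Z)-(1+5\varepsilon)\frac vk\Bigl(\sqrt{k/(3\pi)}+2d+O(k^{2/5})\Bigr)-O(k^{-3/5})v .$$
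Now average over $Y$, using (2), (4) and $\mathbf E\operatorname{val}(T\cap Z)=(1-\varepsilon)v$. The last two stages gain at least
$$(1-\varepsilon)v-\frac v{\sqrt{3\pi k}}-O(k^{-3/5})v$$
in expectation. Adding (3) proves the theorem. ∎

## 3 Comparison-based algorithms

Rule (1) uses the numerical values of the elements. The following elementary bound, which is not meant to be tight, shows that Theorem 2.1 cannot be obtained from comparisons alone.

**PROPOSITION 3.1.** *If $k\to\infty$ and $n/k\to\infty$, every randomized comparison-based algorithm has competitive ratio at most $1-(\sqrt{\pi/8}-o(1))/\sqrt k$. Here $\sqrt{\pi/8}>0.626$.*

*Proof.* Let $Q$ be the selected set. The distribution of its ranks does not depend on the values. Letting the values in $T$ tend to $1$ and the others to $0$ shows that the ratio is at most $1-\mathbf E|T\setminus Q|/k$. Since $|Q|\le|T|$, we have $|T\setminus Q|\ge\frac12|T\triangle Q|$.

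Let $b_i$ be the number of elements of $T$ among the first $i$ arrivals. The $i$-th arrival lies in $T$ exactly when its rank among the first $i$ is at most $b_i$. That rank is uniform on $\{1,\dots,i\}$. The algorithm's decision depends only on its coins and on the relative order of the first $i$ arrivals, and these are independent of $b_i$. So the $i$-th arrival lies in $T\triangle Q$ with probability at least
$$\frac1i\sum_{a=1}^i\min\{\Pr(b_i\ge a),\Pr(b_i<a)\}=\frac1i\,\mathbf E|b_i-\mu_i|,$$
where $\mu_i$ is an integer median of $b_i$.

For fixed $t\in(0,1)$ and $i=\lceil tn\rceil$, the hypergeometric variable $b_i$ is asymptotically normal with variance $(1+o(1))kt(1-t)$. Summing over $i$ and applying Fatou's lemma,
$$\liminf\frac{\mathbf E|T\triangle Q|}{\sqrt k}\ge\sqrt{\frac2\pi}\int_0^1\sqrt{\frac{1-t}t}\,dt=\sqrt{\frac\pi2}.$$
Halving this gives the claim. ∎

## 4 Posted-price mechanism

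Every decision of our algorithm compares the current element with a threshold fixed before that element is seen. In Stage 2 the threshold is the smaller of $\alpha$ and the right side of (1). In the base algorithm it is an earlier element, or zero, or infinity. Once the algorithm has stopped, it is infinity.

**COROLLARY 4.1.** *Suppose that $k$ identical items are offered to a known number $n\ge k$ of unit-demand bidders with non-negative private values and quasilinear utilities. The bidders arrive in uniformly random order, independent of their values. Each acts only on arrival and cannot change its position. There is a truthful posted-price mechanism whose expected welfare is at least $1-1/\sqrt{3\pi k}-Ck^{-3/5}$ times the expected optimal welfare. The values may be fixed or drawn from any joint distribution, which the mechanism need not know.*

*Proof.* Offer each bidder an item at the current threshold, resolving indifference as the algorithm does. A bidder has no influence on its own price, so truthful behavior is a dominant strategy. For the welfare bound, condition on the values and apply Theorem 2.1. ∎

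In particular, for all sufficiently large $k$, adaptive prices that use no distributional information have a better worst-case guarantee than the guarantee $\gamma_k$ of static prices computed from known distributions [4]. Unlike the mechanism of [12], ours is not claimed to be truthful about arrival and departure times. Whether the coefficient $1/\sqrt{3\pi}$ can be attained under that stronger requirement remains open.

## References

[1] H. Abdi, K. Banihashem, M. T. Hajiaghayi, S. Kintali, and D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[2] S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. In *Proc. SODA*, 2015.

[3] S. Albers and L. Ladewig. New results for the $k$-secretary problem. arXiv:2012.00488, 2020.

[4] N. Arnosti and W. Ma. Tight guarantees for static threshold policies in the prophet secretary problem. arXiv:2108.12893, 2021.

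[5] N. Buchbinder, K. Jain, and M. Singh. Secretary problems via linear programming. *Math. Oper. Res.*, 39(1), 2014.

[6] T-H. H. Chan, F. Chen, and S. H.-C. Jiang. Revealing optimal thresholds for generalized secretary problem via continuous LP: impacts on online $K$-item auction and bipartite $K$-matching with random arrival order. In *Proc. SODA*, 2015.

[7] T. M. Cover. Behavior of sequential predictors of binary sequences. In *Trans. 4th Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, 1965.

[8] N. R. Devanur, B. Sivan, and Y. Azar. Asymptotically optimal algorithm for stochastic adwords. In *Proc. ACM EC*, 2012.

[9] A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, 27, 1956.

[10] A. Gupta and M. Molinaro. How the experts algorithm can help solve LPs online. *Math. Oper. Res.*, 41(4), 2016.

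[11] M. T. Hajiaghayi, R. Kleinberg, and D. C. Parkes. Adaptive limited-supply online auctions. In *Proc. ACM EC*, 2004.

[12] R. Kleinberg. A multiple-choice secretary algorithm with applications to online auctions. In *Proc. SODA*, 2005.

[13] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 32, 1975.

[14] G. G. Lorentz. An inequality for rearrangements. *Amer. Math. Monthly*, 60, 1953.

[15] M. Mahdian, J. Mao, E. Sun, K. Wang, and Y. Wang. Additively competitive secretaries. arXiv:2602.12632, 2026.

[16] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18(3), 1990.

[17] Q. Yan. Mechanism design via correlation gap. In *Proc. SODA*, 2011.
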